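# Limits of Joint Sparse Off-Grid Models for Linear Arrays under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint sparse recovery method of Tan, Yang and Nehorai treats off-grid targets by pairing each steering vector on a grid with its derivative. Its performance bound requires the joint restricted isometry property (J-RIP). We ask how well a dictionary with this property can represent an off-grid target when the linear array may be designed freely. Suppose that a target may use any $L$ pairs and that dictionary entries are at most $G$ times as large as steering entries. Suppose also that the J-RIP holds with constant $\sigma<1$ at an order exceeding $G^2L/(1-\sigma)$ by logarithmic factors. We prove that the mean-square modeling error is at least of order $(1-\sigma)/(G^2L)$ divided by one logarithm, whichever second columns are used. For derivative columns and the $L$ nearest pairs, we prove a bound $c_\sigma/L$ that needs no condition on $G$ and only a J-RIP order $K_\sigma L$. For large $L$, explicit arrays show that the first bound is sharp up to the logarithm and the second up to a constant.

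**Index Terms:** compressed sensing, dictionary mismatch, lower bound, off-grid targets, direction-of-arrival estimation, nonuniform linear arrays

## I. Introduction

Compressed sensing recovers a sparse vector from few measurements when the dictionary is known and is well conditioned on sparse vectors. In direction-of-arrival (DOA) estimation, the dictionary $\boldsymbol A$ consists of steering vectors on a grid, but targets lie between grid points. Following [2], [3], Tan, Yang and Nehorai [1] use the model
$$\boldsymbol y=(\boldsymbol A+\boldsymbol B\,\mathrm{diag}(\boldsymbol\beta))\boldsymbol s+\boldsymbol w,$$
where $\boldsymbol B$ contains the derivatives of the steering vectors. With $\boldsymbol\Phi=[\boldsymbol A,\boldsymbol B]$, they solve
$$\mathrm{(JS)}\qquad \min_{\boldsymbol x}\ \tfrac12\|\boldsymbol\Phi\boldsymbol x-\boldsymbol y\|_2^2+\lambda\|\boldsymbol x\|_{2,1}.$$
They prove a recovery bound when $\boldsymbol\Phi$ has J-RIP constant below $0.1907$. They leave the relation between DOA accuracy and the conditioning of the sensing matrix for future work.

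An accurate Taylor expansion calls for a fine grid, whereas the J-RIP calls for a coarse one. This conflict is well known for Fourier dictionaries [4]–[6]. Keeping $L$ coefficients of the discrete Fourier transform (DFT) leaves a squared error of order $1/L$, and oversampling makes the columns coherent. Later analyses of derivative columns concern fine grids [7], or separated targets with small shifts [8]. These results leave open whether a nonuniform or tapered array, which can have very low sidelobes, avoids the conflict.

The closest general obstructions that we know are Balian–Low theorems for shift-invariant spaces [9], [10] and the quantitative version for Gabor bases [11]. They assume an infinite system with exact invariance or completeness, and they bound moments or tails outside an interval. Here the array is finite, the representation is approximate, only sparse subdictionaries are well conditioned, and the support may be arbitrary.

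In this work we determine the best possible modeling error up to a logarithm, for dictionaries with bounded entries and a sufficiently high J-RIP order. The bound covers every linear array and every choice of $\boldsymbol B$ under these conditions. When only neighboring derivative pairs are used, we remove both the logarithm and the condition on the entries. In both cases the rate in $L$ is essentially that of the plain DFT.

The main proof uses outer functions, as in the uncertainty principles of [12], and the analytic cutoffs of Bourgain and Kislyakov (see [13]). The new step combines these tools with restricted isometry to control the coefficients at the edge of the array.

Section II gives the model and the main bound. Section III treats neighboring pairs. Section IV constructs arrays that match the bounds, and Section V concludes. The main proof is in the Appendix.

Bold letters denote vectors and matrices, and $j=\sqrt{-1}$. A vector $\boldsymbol x\in\mathbb C^{2N}$ consists of $N$ pairs $\boldsymbol x_n\in\mathbb C^2$, and $\|\boldsymbol x\|_{2,1}=\sum_n\|\boldsymbol x_n\|_2$. It is $L$ joint-sparse if at most $L$ pairs are nonzero. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

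## II. General Off-Grid Model

### A. Linear Arrays and Modeling Error

A linear array has positions $\omega_1,\dots,\omega_M\in\mathbb R$ and weights $\nu_m>0$ with $\sum_m\nu_m=1$. We write $\nu$ for the corresponding probability measure. The steering vector is
$$\boldsymbol a(t)=\big(\sqrt{\nu_m}\,e^{2\pi j\omega_mt}\big)_{m=1}^M .$$
Here $t$ is the sine of the direction, rescaled so that the grid is $\{0,\dots,N-1\}$. We take $N$ divisible by $4$. The model includes tapered arrays and the virtual arrays of nested or collinear MIMO systems.

Let $\boldsymbol A=[\boldsymbol a(0),\dots,\boldsymbol a(N-1)]$ and $\boldsymbol\Phi=[\boldsymbol A,\boldsymbol B]$, where $\boldsymbol B\in\mathbb C^{M\times N}$ is arbitrary. A *derivative dictionary* has $B_{mn}=w\omega_mA_{mn}$ for some scale $w>0$. The *crest factor* of $\boldsymbol\Phi$ is
$$\max_{m,n}\sqrt{(|A_{mn}|^2+|B_{mn}|^2)/\nu_m}\ \ge 1 .$$

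**Definition II.1 (J-RIP [1]).** The constant $\sigma_S$ is the least $\sigma$ such that
$$(1-\sigma)\|\boldsymbol v\|_2^2\le\|\boldsymbol\Phi\boldsymbol v\|_2^2\le(1+\sigma)\|\boldsymbol v\|_2^2$$
for all $S$ joint-sparse $\boldsymbol v$.

One pair per target is never enough.

**Theorem II.1.** *If $\sigma_2\le\sigma<1$, then between any two consecutive grid points there is a $t$ such that $\|\boldsymbol a(t)-\boldsymbol\Phi\boldsymbol x\|_2^2\ge(1-\sigma)/2$ for every $1$ joint-sparse $\boldsymbol x$.*

**Proof:** Let $\boldsymbol\Pi_n$ project onto the span of pair $n$. By Wielandt's inequality, the cosine of the angle between two such spans is at most $\sigma$. Hence $\|\boldsymbol\Pi_n+\boldsymbol\Pi_{n'}\|\le1+\sigma$ for $n\ne n'$. The open sets $\{t:\|\boldsymbol\Pi_n\boldsymbol a(t)\|_2^2>(1+\sigma)/2\}$ are therefore disjoint. The $n$th set contains $n$, so they cannot cover $[n,n+1]$. $\square$

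At $\sigma=0.1907$, some target thus loses more than 40% of its energy. The merging step of [1] already lets a target occupy two pairs. We allow $L$ pairs and define
$$\varepsilon_L^2=\frac2N\int_{N/4}^{3N/4}\ \min_{\boldsymbol x\ L\text{ joint-sparse}}\|\boldsymbol a(t)-\boldsymbol\Phi\boldsymbol x\|_2^2\,dt .$$
We write $\varepsilon_{L,\mathrm{loc}}$ for the same quantity when $\boldsymbol x$ must be supported on the $L$ grid points nearest to $t$. Clearly $\varepsilon_L\le\varepsilon_{L,\mathrm{loc}}$.

### B. Lower Bound for Arbitrary Supports

The following theorem is the main result. It is proved in the Appendix.

**Theorem II.2.** *There are absolute constants $c_1,C_1>0$ with the following property. For any linear array, let $\boldsymbol\Phi=[\boldsymbol A,\boldsymbol B]$ have crest factor at most $G$. Let $0\le\sigma<1$ and $\ell=\log\frac{2GL}{1-\sigma}$. If $\sigma_S\le\sigma$ for an integer $S$ with*
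$$\frac{C_1G^2L\,\ell^2\log^2N}{1-\sigma}\le S\le N,\tag{1}$$
*then*
$$\varepsilon_L^2\ \ge\ \frac{c_1(1-\sigma)}{G^2L\,\ell}.\tag{2}$$

**Remarks:**

**1.** To cover $K$ targets with $L$ pairs each, the guarantee of [1] needs J-RIP order $2KL$. For fixed $G$ and $\sigma$, this reaches the lower limit in (1) once $K$ is polylogarithmic in $N$. Modeling error $\varepsilon$ then requires $L\log(2L)\gtrsim\varepsilon^{-2}$.

**2.** For a derivative dictionary, the J-RIP gives $w^2\int\omega^2d\nu\le2$. We may therefore take $G^2=1+2\max_m\omega_m^2/\int\omega^2d\nu$. For a uniform array with equal weights this gives $G\le3$, whatever its size.

**3.** Approximate sparsity does not avoid the bound. Let $(\boldsymbol x)_L$ keep the $L$ largest pairs of $\boldsymbol x$. The sorting argument of Lemma A.1 gives
$$\|\boldsymbol a(t)-\boldsymbol\Phi(\boldsymbol x)_{2L}\|_2\le\|\boldsymbol a(t)-\boldsymbol\Phi\boldsymbol x\|_2+\sqrt{2/L}\,\|\boldsymbol x-(\boldsymbol x)_L\|_{2,1}.$$
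Up to a constant, the last term is the tail term in the bound of [1].

**4.** The theorem limits the fit of any joint-sparse estimate, whichever algorithm produces it. It does not bound the error of angles extracted by further processing, and it does not apply to gridless methods such as [14].

## III. DOA Models with Neighboring Pairs

Merging combines pairs that lie close to the target. For such representations with derivative columns, the logarithms and the crest factor can be removed.

**Theorem III.1.** *For each $0\le\sigma<1$ there are $c_\sigma>0$ and an integer $K_\sigma$ with the following property. If a derivative dictionary of any linear array has $N\ge K_\sigma L$ and $\sigma_{K_\sigma L}\le\sigma$, then*
$$\varepsilon_{L,\mathrm{loc}}^2\ge c_\sigma/L .$$

**Proof:** Constants in this proof may depend on $\sigma$. Put $\alpha=1-\sigma$, $\varepsilon=\varepsilon_{L,\mathrm{loc}}$ and $u(\omega)=w\omega$. We take $K_\sigma\ge5$ and may assume $L\varepsilon^2\le1/200$.

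An integer shift of $t$ acts unitarily on both columns of a pair. Hence, for $1$-periodic trigonometric polynomials $s,p$ with frequencies in a common set of $K_\sigma L$ consecutive integers,
$$\alpha\int_0^1(|s|^2+|p|^2)\le\int|s+up|^2d\nu\le2\int_0^1(|s|^2+|p|^2).\tag{3}$$
In particular $\int u^2d\nu\le2$. Since $2\alpha\le\|\boldsymbol a(1)-\boldsymbol a(0)\|_2^2\le4\pi^2\int\omega^2d\nu$, it follows that $w\le C$.

By the same shift invariance, we may average the error over $t\in[0,1]$. The optimal coefficients define polynomials $s_t,p_t$ of degree at most $L$. Regard $s(\omega)$ and $p(\omega)$ as elements of $L^2([0,1],dt)$, and put
$$R(\omega)=s(\omega)+u(\omega)p(\omega),\qquad E(\omega)=e^{2\pi j\omega t},\qquad d(\omega)=\|R(\omega)-E(\omega)\|.$$
These functions are defined for all real $\omega$, and $\int d(\omega)^2\,d\nu=\varepsilon^2$.

*Step 1: regularity.* Let $F^2=\|s\|^2+\|p\|^2$. Let $Q$ be the Dirichlet kernel of degree $L$, normalized in $L^2[0,1]$ and centered at a maximum of $F$. By Bernstein's inequality, $F\ge\frac12\max F$ within distance $c/L$ of that point, and there $|Q|^2\ge cL$. Apply (3) to $Qs_t,Qp_t$ and integrate in $t$:
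$$c\max F^2\le\int|Q|^2\big(2+2d(\omega)^2\big)\,d\nu\le4+6L\varepsilon^2 .$$
Thus $F\le C$. By Bernstein's inequality again, $p$ has Lipschitz constant $CL$, and $d$ has local Lipschitz constant $CL(1+|u|)$.

*Step 2: a transition interval.* For fixed $\omega$, the vectors $E(\omega+k)$, $k\in\mathbb Z$, are orthonormal. The vectors $R(\omega+k)$ lie in a space of dimension at most two. A linear dependence among three of them forces one of the three errors to be at least $1/\sqrt3$. Therefore
$$d(\omega+k)\le\tfrac12\quad\text{for at most two integers }k.\tag{4}$$

By Markov's inequality, some $\omega'$ has $|u(\omega')|\le2$ and $d(\omega')\le1/8$. By (4) and continuity, some $\omega_*\in[\omega',\omega'+2]$ has $d(\omega_*)=1/4$.

Fix a constant $H\ge3+3w$ with $8/H^2\le\alpha/4$. Let $I=[\omega_*-\gamma/L,\omega_*+\gamma/L]$, where $\gamma>0$ is small in terms of $H$ and $\sigma$. On $I$ we have $1/5\le d\le3/10$ and $|u|\le H$.

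*Step 3: a test direction.* We find $q=q_0+q_1u$ with $q_0^2+q_1^2=1$ such that
$$|q|\le40Hd+\sqrt{1+u^2}/H\qquad\text{on }I+\mathbb Z.\tag{5}$$
If every point of $I+\mathbb Z$ has $d>1/10$ or $|u|>H$, take $q=1$.

Otherwise there are $\xi\in I$ and an integer $k'\ne0$ with $d(\xi+k')\le1/10$ and $|u'|\le H$, where $u'=u(\xi+k')$. Then
$$2H\|p(\xi)\|\ge\|R(\xi+k')-R(\xi)\|\ge\sqrt2-0.4>1 .$$
For small $\gamma$, Step 1 gives $\|p\|\ge1/(4H)$ on $I$ and $d\le1/5$ on $I+k'$.

Let $\zeta\in I$ and $k\ne k'$. We have $d(\zeta+k)\ge1/5$, by the choice of $I$ if $k=0$ and by (4) otherwise. Hence
$$\frac{w|k-k'|}{4H}\le\|R(\zeta+k)-R(\zeta+k')\|\le d(\zeta+k)+\sqrt2+\tfrac15\le10\,d(\zeta+k).$$
So $|u-u'|\le40Hd+2w\gamma/L$ on all of $I+\mathbb Z$. For small $\gamma$, the choice $q=(u-u')/\sqrt{1+u'^2}$ satisfies (5).

*Step 4: localization.* Let $D=\lfloor K_\sigma L/2\rfloor$. Now let $Q$ be the multiple of $\sum_{|n|<D}(D-|n|)e^{2\pi jn(\omega-\omega_*)}$ with unit norm. Then $|Q|^2\le2D$, and $(1-e^{2\pi j(\omega-\omega_*)})Q$ has norm at most $C/D$.

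Outside $I+\mathbb Z$ we have $|1-e^{2\pi j(\omega-\omega_*)}|\ge4\gamma/L$ and $q^2\le1+u^2$. Using these bounds there, (5) on $I+\mathbb Z$, and both sides of (3), we get
$$\alpha\le\int|Qq|^2d\nu\le4(40H)^2D\varepsilon^2+\frac8{H^2}+\frac{CL^2}{\gamma^2D^2}.$$
Choose $K_\sigma$ so that the last term is at most $\alpha/4$. The theorem follows. $\square$

## IV. Arrays That Match the Bounds

**Theorem IV.1.** *Let $0<\sigma<1$, $G\ge2$, $L\ge G^2/(1-\sigma)$ and $N\ge4L$. Each of the following is achieved by an array of $2N$ sensors and a dictionary with $\sigma_N\le\sigma$.*

*(a) The dictionary is a derivative dictionary with crest factor at most $2$, and $\varepsilon_{L,\mathrm{loc}}^2\le C(1-\sigma)/L$.*

*(b) The dictionary $[\boldsymbol A,\boldsymbol B]$ has crest factor at most $G$, and $\varepsilon_{L,\mathrm{loc}}^2\le C(1-\sigma)/(G^2L)$.*

**Proof:** Put $\alpha=1-\sigma$ and $\Xi=\{(i+\frac12)/N:0\le i<N\}$. The functions $e^{2\pi jn\xi}$, $0\le n<N$, are orthonormal for the uniform measure on $\Xi$. Let $\langle\xi\rangle$ be the distance from $\xi$ to $\mathbb Z$. For $0<\alpha'\le1$, let $\rho(\xi)=\alpha'$ if $\langle\xi\rangle<1/4$, and $\rho(\xi)=2-\alpha'$ otherwise. The mean of $\rho$ on $\Xi$ is $1$.

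Let $f$ be $C$-Lipschitz on $[0,1]$, and put $\Delta=|f(1)-f(0)|$. Convolve its periodic extension with a Jackson kernel of degree at most $L/4$. This kernel is nonnegative, has integral $1$, and is at most $CL(1+L\langle\xi\rangle)^{-4}$. The resulting polynomial $f_L$ satisfies $|f-f_L|\le C/L+C\Delta(1+L\langle\xi\rangle)^{-3}$. Consequently
$$\frac1N\sum_{\xi\in\Xi}\rho\,|f-f_L|^2\le\frac{C\alpha'\Delta^2}{L}+\frac C{L^2}.\tag{6}$$
By shift invariance it suffices to treat $0<t<1$. The frequencies of $f_L$ are then among the $L$ nearest grid points.

*(a)* Take $\alpha'=\min(1,2\alpha)$ and a large integer $J$. Place sensors at $\xi\pm J$ for $\xi\in\Xi$, with weights $\rho(\xi)/(2N)$, and let $w=1/J$. If $s,p$ are the polynomials with coefficients $\boldsymbol x$, then
$$\|\boldsymbol\Phi\boldsymbol x\|_2^2=\frac1N\sum_{\xi\in\Xi}\rho\,\big(|s+\xi p/J|^2+|p|^2\big).$$
Since $\alpha'>\alpha$, a large $J$ gives $\sigma_N\le\sigma$ and crest factor at most $2$. The functions
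$$p=je^{2\pi j\xi t}\sin(2\pi Jt),\qquad s=e^{2\pi j\xi t}\cos(2\pi Jt)-\xi p/J$$
represent $\boldsymbol a(t)$ exactly and are $C$-Lipschitz in $\xi$. Apply (6) to both and use $L\ge1/\alpha$.

*(b)* We use complementary windows of the Princen–Bradley type [15]. Take $\alpha'=\alpha$. Let $\theta(\xi)$ increase linearly on $[0,1]$ from $\arcsin(1/G)$ to $\pi/2-\arcsin(1/G)$. Place sensors at $\xi$ and $\xi-1$, with weights $\rho\cos^2\theta/N$ and $\rho\sin^2\theta/N$. On these two sensors, let pair $n$ be
$$\sqrt{\rho/N}\;e^{2\pi j\xi n}\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
The first column is $\boldsymbol a(n)$, the crest factor is at most $G$, and $\sigma_N\le\sigma$. The exact representation of $\boldsymbol a(t)$ is
$$s=e^{2\pi j\xi t}(\cos^2\theta+e^{-2\pi jt}\sin^2\theta),\qquad p=e^{2\pi j\xi t}(e^{-2\pi jt}-1)\sin\theta\cos\theta .$$
Both functions are $C$-Lipschitz. At $\xi=0$ and $\xi=1$ we have $|s-1|\le2/G^2$ and $|p|\le2/G$. So (6) applies with $\Delta\le4/G$, and $L\ge G^2/\alpha$ absorbs its last term. $\square$

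## V. Conclusion

We determined how accurately a paired dictionary with the J-RIP can model an off-grid target on a linear array. Under condition (1), for $G\ge2$ and $L\ge G^2/(1-\sigma)$, the best mean-square error is of order $(1-\sigma)/(G^2L)$ up to one logarithm. For neighboring derivative pairs and J-RIP order $K_\sigma L$, it is of order exactly $1/L$ for fixed $0<\sigma<1$. In these regimes, array design cannot improve the exponent of the DFT leakage rate.

Several questions remain open. We do not know whether the logarithm in (2) is needed, or whether the dependence on $G$ is needed for derivative dictionaries with arbitrary supports. Our bounds for $L>1$ also do not cover J-RIP orders as low as $2L$, and we have not treated planar arrays.

## Appendix

We give three lemmas and then prove Theorem II.2. Throughout, $\alpha=1-\sigma$. The first lemma contains two standard consequences of restricted isometry; the sorting argument is that of [16].

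**Lemma A.1 (Consequences of the J-RIP).** *Let $\sigma_S\le\sigma<1$ and $S\le N$. Every $\boldsymbol v\in\mathbb C^{2N}$ satisfies*
$$\sqrt\alpha\,\|\boldsymbol v\|_2\le\|\boldsymbol\Phi\boldsymbol v\|_2+3\|\boldsymbol v\|_{2,1}/\sqrt S.\tag{7}$$
*Moreover, every interval of length $1/S$ has $\nu$-measure at most $5/S$.*

**Proof:** Sort the pairs by decreasing norm and split them into groups $\boldsymbol v^0,\boldsymbol v^1,\dots$ of $S$ pairs. Then $\sum_{i\ge1}\|\boldsymbol v^i\|_2\le\|\boldsymbol v\|_{2,1}/\sqrt S$ and
$$\sqrt\alpha\|\boldsymbol v^0\|_2\le\|\boldsymbol\Phi\boldsymbol v\|_2+\sqrt2\sum_{i\ge1}\|\boldsymbol v^i\|_2 .$$
This gives (7).

For the second claim, let $\omega'$ be the center of the interval. The sum $\sum_{n=0}^{S-1}e^{2\pi jn(\omega-\omega')}$ has modulus at least $2S/\pi$ on the interval. By the J-RIP, its squared $L^2(\nu)$ norm is at most $2S$. $\square$

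Fix $z_0=t_0+jY$ with $Y>0$. Let $\mathbb P$ and $\mathbb E$ refer to the density $Y/(\pi((t-t_0)^2+Y^2))$ on $\mathbb R$. Map the upper half-plane conformally to the disk, sending $z_0$ to $0$. Then $\mathbb P$ becomes the uniform measure on the circle. Let $\mathcal P$ be the orthogonal projection of $L^2(\mathbb P)$ onto the nonpositive Fourier modes of that circle. It acts on vectors entrywise.

Write $H^\infty$ for the bounded analytic functions on the half-plane. We use the following classical facts [17, Chs. II–III].

- **(H1)** For $U\in H^\infty$ and $f\in L^2(\mathbb P)$, we have $\mathcal PU=\mathbb EU=U(z_0)$, $\ \mathcal P(Uf)=\mathcal P(U\mathcal Pf)$ and $\mathbb E\mathcal Pf=\mathbb Ef$.
- **(H2)** For bounded measurable $\phi\ge0$, there is an outer function $U\in H^\infty$ with $|U|=e^{-\phi}$ almost everywhere on $\mathbb R$ and $U(z_0)=e^{-\mathbb E\phi}$.
- **(H3)** (M. Riesz) For $1<\kappa\le2$, the norm of $\mathcal P$ on $L^\kappa(\mathbb P)$ is at most $C/(\kappa-1)$.

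Set $\kappa=1+1/\log(2N)$. For $\mathbb C^{2N}$-valued functions, put
$$[\boldsymbol f]_1=(\mathbb E\|\boldsymbol f\|_{2,1}^\kappa)^{1/\kappa},\qquad[\boldsymbol f]_2=(\mathbb E\|\boldsymbol f\|_2^\kappa)^{1/\kappa}.$$

**Lemma A.2 (Bounding the projection).** $[\mathcal P\boldsymbol f]_1\le C\log N\,[\boldsymbol f]_1$.

**Proof:** Since $(2N)^{1-1/\kappa}\le e$, the norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_\kappa$ on $\mathbb C^{2N}$ agree up to absolute constants. Apply (H3) to each entry. $\square$

The next lemma shows that, after multiplication by a suitable scalar function, the projection of a sparse function still behaves like a sparse function.

**Lemma A.3 (Analytic cutoff).** *Let $\boldsymbol x(t)$ be measurable and $L$ joint-sparse, with $\|\boldsymbol x(t)\|_2\le\alpha^{-1/2}$ for all $t$. Given $\Lambda,\tau>0$, there is $V\in H^\infty$ with $|V|\le1$ and $V(z_0)\ge e^{-\Lambda L/\tau}$ that has the following property. For every $U\in H^\infty$ with $|U|\le1$, we can write $\mathcal P(VU\boldsymbol x)=\mathcal P\boldsymbol g$, where almost everywhere*
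$$\|\boldsymbol g\|_{2,1}\le\sqrt\tau\,\|\mathcal P(U\boldsymbol x)\|_2+e^{-\Lambda}\sqrt{L/\alpha}.\tag{8}$$

**Proof:** Let $\mathcal A_n=\{t:\boldsymbol x_n(t)\ne0\}$, so that $\sum_n\mathbb P(\mathcal A_n)\le L$. By (H2), take $O_n$ with modulus $e^{-\Lambda}$ on $\mathcal A_n$ and modulus $1$ elsewhere. Then
$$\mathbb E|1-O_n|^2\le2-2O_n(z_0)\le2\Lambda\,\mathbb P(\mathcal A_n).$$
Hence $\psi=\sum_n|1-O_n|^2$ has mean at most $2\Lambda L$.

Let $V$ be the outer function with modulus $\min(1,\sqrt{\tau/\psi})$. Since $-\log|V|\le\psi/(2\tau)$, we have $V(z_0)\ge e^{-\Lambda L/\tau}$. Define
$$\boldsymbol g_n=V(1-O_n)\,\mathcal P(U\boldsymbol x_n)+VO_nU\boldsymbol x_n .$$
By (H1), $\mathcal P\boldsymbol g=\mathcal P(VU\boldsymbol x)$. The Cauchy–Schwarz inequality and $|V|^2\psi\le\tau$ bound the first terms. The second terms have total norm at most $e^{-\Lambda}\|\boldsymbol x\|_{2,1}$. This proves (8). $\square$

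**Main Proof:** We consider the leftmost sensor that the model fits well. We construct a weighted average of the coefficient vectors that still explains this sensor but has a small $\ell_{2,1}$ norm. The bound on the crest factor limits how small this norm can be.

Put $\varepsilon=\varepsilon_L$; we may assume $\varepsilon\le1/8$. Let $\Lambda=\lceil C_2\ell\rceil$, where the absolute constant $C_2$ is chosen in Step 4. The constant $C_1$ is chosen after $C_2$, and the constants $C$ below depend on neither.

*Step 1: the edge sensor.* Let $\mathcal T=[N/4,3N/4]$. For $t\in\mathcal T$, take the first optimal support in a fixed ordering, and let $\boldsymbol x(t)$ be the least-squares solution on it. This choice is measurable, and $\|\boldsymbol x(t)\|_2\le\alpha^{-1/2}$. Put $\boldsymbol\delta=\boldsymbol\Phi\boldsymbol x-\boldsymbol a$ on $\mathcal T$. Outside $\mathcal T$, set $\boldsymbol x=0$ and $\boldsymbol\delta=0$.

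Take $Y=N/(300\Lambda)$. By averaging over $t_0\in[3N/8,5N/8]$, we can choose $t_0$ in this interval so that
$$\mathbb E\|\boldsymbol\delta\|_2^2\le2\varepsilon^2,\qquad\mathbb P(\mathcal T^c)\le\frac{16Y}{\pi N}\le\frac1{50\Lambda}.$$

Call sensor $m$ good if $\mathbb E|\delta_m|^2\le\nu_m/16$. The other sensors have total weight at most $32\varepsilon^2\le1/2$. Let $m_0$ be a good sensor with the least position.

Multiply $\boldsymbol a(t)$, $\boldsymbol x(t)$ and $\boldsymbol\delta(t)$ by $e^{-2\pi j\omega_{m_0}t}$, and keep their names. This preserves norms and supports, and now $a_{m_0}(t)=\sqrt{\nu_{m_0}}$. Write $\boldsymbol a=\boldsymbol a^++\boldsymbol a^-$, where $\boldsymbol a^+$ keeps the sensors with $\omega_m\ge\omega_{m_0}$. Then $\|\boldsymbol a^-\|_2\le6\varepsilon$, and the entries of $\boldsymbol a^+$ belong to $H^\infty$. By Lemma A.1 and $S\le N$,
$$\|\boldsymbol a^+(z_0)\|_2^2\le\frac5S\sum_{i\ge0}e^{-4\pi Yi/S}\le\frac5S+\frac5{4\pi Y}\le\frac{C\Lambda}S .$$

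*Step 2: the projected measurements are small.* Let $W$ be the outer function with modulus $1$ on $\mathcal T$ and $e^{-\Lambda}$ elsewhere. Then $W(z_0)\ge e^{-1/50}$. For $U\in H^\infty$ with $|U|\le|W|$, write
$$\boldsymbol\Phi U\boldsymbol x=U\boldsymbol a^++U\big(\boldsymbol a^-+\boldsymbol\delta-\boldsymbol a\mathbf 1_{\mathcal T^c}\big).$$
By (H1), $\mathcal P$ maps the first term to the constant $U(z_0)\boldsymbol a^+(z_0)$. Since $\mathcal P$ is a contraction on $L^2(\mathbb P)$ and commutes with $\boldsymbol\Phi$,
$$\big(\mathbb E\|\boldsymbol\Phi\,\mathcal P(U\boldsymbol x)\|_2^2\big)^{1/2}\le\eta:=8\varepsilon+C\sqrt{\Lambda/S}+2^{-\Lambda}.\tag{9}$$

*Step 3: the projected coefficients are small.* Take $V$ from Lemma A.3 with $\tau=50\Lambda^2L$, and put $X_k=[\mathcal P(V^kW\boldsymbol x)]_2$. Then $X_0\le\alpha^{-1/2}$.

Apply (7) pointwise to $\mathcal P(V^{k+1}W\boldsymbol x)$ and take $L^\kappa$ norms. We bound the first term by (9), and the second by Lemmas A.2 and A.3:
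$$\sqrt\alpha\,X_{k+1}\le\eta+\frac{C\log N}{\sqrt S}\Big(\Lambda\sqrt L\,X_k+e^{-\Lambda}\sqrt{L/\alpha}\Big).$$
If $C_1$ is large, (1) turns this into $X_{k+1}\le X_k/2+2\eta/\sqrt\alpha$. After $\Lambda$ steps,
$$X_\Lambda\le5\eta/\sqrt\alpha,\qquad V(z_0)^\Lambda\ge e^{-1/50}.\tag{10}$$

*Step 4: evaluation at the edge sensor.* Take $\tilde V$ from Lemma A.3 with $\tau=50\Lambda L$. Put $U=\tilde VV^\Lambda W$ and $\bar{\boldsymbol x}=\mathbb E(U\boldsymbol x)$. Then $|U|\le1$ and $\mathbb EU\ge e^{-3/50}>0.9$.

Because $\mathcal P$ preserves means, $\bar{\boldsymbol x}=\mathbb E\boldsymbol g$, where $\boldsymbol g$ is the function that Lemma A.3 associates with $\tilde V$ and the multiplier $V^\Lambda W$. So (8) and (10) give
$$\|\bar{\boldsymbol x}\|_{2,1}\le C\eta\sqrt{\Lambda L/\alpha}.$$

On the other hand, sensor $m_0$ is good. Therefore
$$G\sqrt{\nu_{m_0}}\,\|\bar{\boldsymbol x}\|_{2,1}\ge|(\boldsymbol\Phi\bar{\boldsymbol x})_{m_0}|=\big|\sqrt{\nu_{m_0}}\,\mathbb E(U\mathbf 1_{\mathcal T})+\mathbb E(U\delta_{m_0})\big|\ge\big(0.9-\tfrac1{50}-\tfrac14\big)\sqrt{\nu_{m_0}} .$$
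Combining the last two displays yields
$$\varepsilon+\sqrt{\Lambda/S}+2^{-\Lambda}\ \ge\ \frac cG\sqrt{\frac\alpha{\Lambda L}}.\tag{11}$$

Since $G\sqrt{L/\alpha}\le e^{\ell}\le e^{\Lambda/C_2}$ and $\Lambda\ge C_2\log2$, a large $C_2$ makes $2^{-\Lambda}$ at most a quarter of the right side of (11). By (1), a large $C_1$ does the same for $\sqrt{\Lambda/S}$. What remains is (2). $\square$

## References

[1] Z. Tan, P. Yang, and A. Nehorai, "Joint sparse recovery method for compressed sensing with structured dictionary mismatches," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[2] C. Ekanadham, D. Tranchina, and E. P. Simoncelli, "Recovery of sparse translation-invariant signals with continuous basis pursuit," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[3] Z. Yang, C. Zhang, and L. Xie, "Robustly stable signal recovery in compressed sensing with structured matrix perturbation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

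[4] Y. Chi, L. L. Scharf, A. Pezeshki, and A. R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[5] M. F. Duarte and R. G. Baraniuk, "Spectral compressive sensing," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013.

[6] A. Fannjiang and W. Liao, "Mismatch and resolution in compressive imaging," arXiv:1109.0660.

[7] V. Duval and G. Peyré, "Sparse spikes deconvolution on thin grids," arXiv:1503.08577.

[8] C. Poon and G. Peyré, "Super-resolved Lasso," arXiv:2311.09928.

[9] A. Aldroubi, Q. Sun, and H. Wang, "Uncertainty principles and Balian–Low type theorems in principal shift-invariant spaces," *Appl. Comput. Harmon. Anal.*, vol. 30, 2011.

[10] D. P. Hardin, M. C. Northington V, and A. M. Powell, "A sharp Balian–Low uncertainty principle for shift-invariant spaces," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[11] S. Nitzan and J.-F. Olsen, "A quantitative Balian–Low theorem," *J. Fourier Anal. Appl.*, vol. 19, 2013.

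[12] V. Havin and B. Jöricke, *The Uncertainty Principle in Harmonic Analysis*. Springer, 1994.

[13] S. V. Kislyakov, "Interpolation of $H^p$-spaces: some recent developments," *Israel Math. Conf. Proc.*, vol. 13, 1999.

[14] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] J. P. Princen and A. B. Bradley, "Analysis/synthesis filter bank design based on time domain aliasing cancellation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[16] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[17] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
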